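# Exact Network Conditions for Contractivity of Distributed Optimization and Nash Seeking Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine on which networks distributed optimization and Nash equilibrium seeking can be performed by contracting dynamics. For $\mu$-strongly monotone, $\ell$-Lipschitz games with partial information, such dynamics exist if and only if $\mu^2/\ell^2+1/\gamma>1$, where $\gamma$ is the fractional domination number of the communication graph. For optimization, we give an exact criterion for every convex body of curvature bounds. When the local costs are convex and $\ell$-smooth and their average is $\mu$-strongly convex, the criterion is that some node is heard by more than a fraction $1-\mu/\ell$ of the agents. The negative results cover all time-invariant, locally Lipschitz dynamics with finitely many states and finitely many gradient, proximal or best response evaluations. They exclude even local semicontraction in a metric adapted to the problem.

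## I. Introduction

*Problem Description and Motivation:* A contracting system forgets its initial condition under any additive input, entrains to periodic forcing, and can be interconnected with other contracting systems [2], [3]. Gokhale, Davydov and Bullo [1] proposed contractivity as a common framework for distributed optimization and Nash seeking. They established it for primal-dual flows in which every local cost is strongly convex, and for games with complete information and a Hurwitz gain matrix. Partial information and weaker convexity were left for future work.

Exponential convergence needs much less. On any connected graph it suffices that the game be strongly monotone [4]–[7], or that the sum of the costs be strongly convex [8], [9]. One might expect a better metric, or a better algorithm, to give contractivity under the same assumptions. We show that this is false in general, and we find exactly when it is true.

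*Related Work:* Contractivity of primal-dual flows is studied in [1], [10], [11]. In games with partial information, the usual augmented pseudogradient need not be monotone. Convergence proofs therefore use monotonicity restricted to the consensus subspace or to the equilibrium [5]–[7]. The closest positive result is due to Tatarenko, Shi and Nedić [5]. Their sufficient condition for strong monotonicity of one augmented mapping requires $\mu$ to exceed $\sqrt{N-1}$ times each player's cross-Lipschitz constant. Earlier impossibility theorems, such as [12], [13], concern convergence. Our obstruction appears in classes where exponential convergence is available.

Several proof ideas are borrowed. Resisting oracles come from [14], and splicing states of different executions comes from distributed computing [15]. Our use of Ramsey's theorem is inspired by [16], [17]. We also use the extremal norm of [18], incremental stability under inputs in the spirit of [19], and high-gain reduction as in [20].

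*Contributions:* (i) We identify a linear-algebraic obstruction that rules out contractivity for all dynamics in a broad oracle model, and we give a complementary construction. (ii) We show that the two match for distributed optimization. (iii) We show that they match for strongly monotone games, and for games that contract in non-Euclidean norms. For games, the deciding graph parameter is the fractional domination number, rather than the synchronizability that enters the rates in [1].

Section II sets up the model and Section III gives the general results. Sections IV and V treat optimization and games. The main proof is in the Appendix.

## II. Preliminaries

*Notation:* The Euclidean norm is $|\cdot|$, and $\|F\|_\infty=\sup_x|F(x)|$. The communication digraph $\mathcal G$ is strongly connected and has $N\ge2$ nodes. We write $v\to i$, and say that $i$ *hears* $v$, if $v=i$ or agent $i$ receives the state of $v$. The *fractional domination number* [21] is

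$$
\gamma=\min\Big\{\sum_v\omega_v:\ \omega\ge0,\ \sum_{v:\,v\to i}\omega_v\ge1\ \ \forall i\Big\}
=\max\Big\{\sum_i\pi_i:\ \pi\ge0,\ \sum_{i:\,v\to i}\pi_i\le1\ \ \forall v\Big\}. \tag{1}
$$

The two values agree by linear programming duality. We have $\gamma\geq1$, with equality exactly when some node is heard by all agents.

### A. Contraction and incremental stability

A system is *contracting* with rate $c>0$ in a norm $\|\cdot\|$ if any two solutions satisfy $\|z(t)-z'(t)\|\le e^{-ct}\|z(0)-z'(0)\|$. It is *semicontracting* if this holds in a seminorm. Our negative results exclude a weaker, metric-free property.

**Definition 1 (Robust incremental stability).** An equilibrium $z^\star$ of a locally Lipschitz system $\dot z=\varphi(z)$ is *robustly incrementally stable* if there are $\delta_0,C_0,c>0$ with the following property. Let $z,z'$ solve $\dot z=\varphi(z)+d(t)$ with the same input, $|d(t)|\le\delta_0$, and stay within $\delta_0$ of $z^\star$ on $[0,T]$. Then
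$$|z(T)-z'(T)|\le C_0e^{-cT}|z(0)-z'(0)|.$$

Contraction near $z^\star$ in any norm implies this property. So does contraction in any $C^1$ Riemannian metric, because near an equilibrium the metric can be frozen at a small cost in rate.

### B. Distributed schemes

Agent $i$ has private access to a map $F_i:\mathbb R^d\to\mathbb R^n$. We call $F=(F_1,\dots,F_N)$ the *problem* and write $x^\star(F)$ for its solution.

- In optimization, $d=n$, $F_i=\nabla f_i$, and $\sum_iF_i(x^\star)=0$.
- In games, $d=nN$, $F_i=\nabla_{x_i}J_i$, and $F(x^\star)=0$.

A *call* by agent $i$, with fixed parameter $\alpha\in[0,1]$, takes an input $\xi\in\mathbb R^d$ and returns the answer $(p,F_i(p))$. In games, the point $p$ is defined by
$$(1-\alpha)p_i+\alpha F_i(p)=\xi_i,\qquad p_{-i}=\xi_{-i}.$$
In optimization it is defined by $(1-\alpha)p+\alpha F_i(p)=\xi$. The value $\alpha=0$ gives a gradient evaluation, $\alpha=1$ includes best responses, and intermediate values give proximal steps. In optimization, we allow those $\alpha$ for which the left-hand side is strongly monotone in $p$, uniformly over the problem class.

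**Definition 2 (Scheme).** A scheme has a state $z=(z_1,\dots,z_N)$ of any finite dimension, calls $a=1,\dots,K$ with owners $i(a)$, locally Lipschitz maps $\Xi_a,\Psi,H$, and a subspace $\mathcal K$. The *run* at $(z,F)$ executes the calls in order, with inputs $\xi_a=\Xi_a(z,\text{earlier answers})$. The dynamics and output are
$$\dot z=\Phi(z;F):=\Psi(z,\text{all answers}),\qquad x=H(z).$$
We require the following.

1. For each call $a$ there is a set $V_a$ of nodes heard by $i(a)$. The map $\Xi_a$ uses only the states $z_v$ with $v\in V_a$, and the answers of earlier calls $b$ with $V_b\subseteq V_a$.
2. If $\Pi$ is the orthogonal projection onto $\mathcal K^\perp$, then $H(z)$ and $\Pi\Phi(z;F)$ depend on $z$ only through $\Pi z$.

A scheme may depend on the graph and on the problem class, but not on $F$.

The first requirement says that an agent's evaluation points depend only on states that it hears. The subspace $\mathcal K$ is the kernel allowed in semicontraction. The *reduced dynamics* are $\dot z=\Pi\Phi(z;F)$ on $\mathcal K^\perp$, and their equilibrium $z^\star$ is *correct* if $H(z^\star)=x^\star(F)$.

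The model includes the Laplacian and incidence flows of [1] and consensus-based pseudogradient play [4]. It also covers iterations $z^+=T(z)$: if $T$ is a contraction, then $\dot z=T(z)-z$ is contracting.

We compare two properties of a problem class on $\mathcal G$.

- **(S)** There are a scheme, a norm and a rate such that, for every problem in the class, the dynamics are globally contracting and have a correct equilibrium. The scheme has $\mathcal K=\{0\}$ and uses only gradient calls. Each agent's update uses only its own answers and the states it hears.
- **(W)** There is a scheme whose reduced dynamics have, for every problem in the class, a correct and robustly incrementally stable equilibrium.

Clearly (S) implies (W). In (W), the constants of Definition 1 may depend on the problem, and $\Psi$ and $H$ need not be local.

## III. An obstruction and a construction

We state the obstruction for $n=1$. Let $\mathcal M\subset\mathbb R^{N\times d}$ be compact and convex, with nonempty interior. Let $\mathcal F$ be the class of Lipschitz maps $F:\mathbb R^d\to\mathbb R^N$ with $DF\in\mathcal M$ almost everywhere.

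The solution is defined by $EF(x^\star)=0$, with $E=\mathbf 1^\top$ in optimization and $E=I$ in games. A call by agent $i$ has the form $Ap+bF_i(p)=\xi$ for a fixed matrix $A$ and vector $b$. We assume that $EM$ and $A+bM_i$ are invertible for all $M\in\mathcal M$, where $M_i$ is the $i$th row of $M$. This holds in every application below.

**Definition 3 (Hidden null direction).** A unit vector $u\in\mathbb R^d$ is a *hidden null direction* if there are $w\in\mathbb R^N$ and $M^1,\dots,M^N\in\mathcal M$ such that
$$Ew=0,\qquad (M^vu)_i=w_i\quad\text{whenever }v\to i. \tag{2}$$

No admissible Jacobian maps $u$ to $w$, since $EM$ is invertible. Condition (2) says that the agents who hear any single node cannot rule this out from their own rows.

**Theorem 4 (Obstruction).** If a hidden null direction exists, then (W) fails for $\mathcal F$.

*Proof:* See the Appendix. ∎

**Remark 5 (Smooth costs).** Under the same hypothesis, no scheme is correct and semicontracting, with a common seminorm of kernel $\mathcal K$ and a common rate, on all $C^\infty$ members of $\mathcal F$. Indeed, each $F\in\mathcal F$ is the uniform limit of its mollifications, which lie in $\mathcal F$. The contraction estimate and the correct equilibrium would pass to the limit.

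The positive results use one construction. Each node $v$ holds an estimate $x^v\in\mathbb R^d$. Agent $i$ computes a signal $s_i\in\mathbb R^d$ from the estimates it hears. For $v\ne1$, let $v^-$ be the predecessor of $v$ on a shortest path from node 1, and let $v^+$ be its successor on a shortest path to node 1. With auxiliary states $\lambda_v\in\mathbb R^d$ for $v\neq 1$, consider

$$
\begin{aligned}
\dot x^1&=-s_1+k\sum_{j:\,j^+=1}\lambda_j,\\
\dot x^v&=k(x^{v^-}-x^v),\qquad
\dot\lambda_v=-s_v-k\lambda_v+k\sum_{j:\,j^+=v}\lambda_j\qquad(v\ne1).
\end{aligned} \tag{3}
$$

**Theorem 6 (Construction).** Let the signals $s_i$ be $\Lambda$-Lipschitz. For constant offsets $e=(e^1,\dots,e^N)$, set
$$S_e(x)=\sum_is_i\big((x+e^v)_{v\to i}\big).$$
Suppose that $\dot x=-S_e(x)$ is contracting with rate $c_0$ in a norm $\|\cdot\|$, for every $e$. Then, for each $c\in(0,c_0)$ and all large $k$, system (3) is contracting with rate $c$. The contraction norm and the threshold on $k$ depend only on $\mathcal G,\|\cdot\|,\Lambda,c_0,c$. At the equilibrium, every $x^v$ equals the zero of $S_0$.

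*Proof:* Use the coordinates $\bar x=x^1+\sum_{v\ne1}\lambda_v$ and $\zeta=(\lambda_v,\,x^v-x^1)_{v\ne1}$. Each offset $e^v=x^v-\bar x$ is linear in $\zeta$, and
$$\dot{\bar x}=-S_{e(\zeta)}(\bar x),\qquad \dot\zeta=kW\zeta+(\text{a fixed linear function of }s_1,\dots,s_N).$$
In a suitable ordering, $W$ is triangular with diagonal entries $-1$. Choose a weighted Euclidean norm $|\cdot|_P$ in which its logarithmic norm is at most $-1/2$. Differences of solutions then satisfy
$$
D^+\begin{bmatrix}\|\Delta\bar x\|\\ |\Delta\zeta|_P\end{bmatrix}\le
\begin{bmatrix}-c_0&C\\ C&C-k/2\end{bmatrix}
\begin{bmatrix}\|\Delta\bar x\|\\ |\Delta\zeta|_P\end{bmatrix},
$$
with $C$ independent of $k$. The largest eigenvalue of this symmetric matrix tends to $-c_0$ as $k\to\infty$. This gives contraction in the norm $(\|\bar x\|^2+|\zeta|_P^2)^{1/2}$. At the equilibrium, $\dot x^v=0$ forces all estimates to agree, and $\dot{\bar x}=0$ gives $S_0(x^1)=0$. ∎

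## IV. Contractivity in optimization dynamics

Let $\mathcal C\subset\mathbb R^N$ be compact and convex, with nonempty interior and with $\mathbf 1^\top q>0$ for all $q\in\mathcal C$. Differentiable costs $f_1,\dots,f_N$ *have curvature in $\mathcal C$* if
$$
\left(\frac{\langle\nabla f_i(x)-\nabla f_i(x'),\,x-x'\rangle}{|x-x'|^2}\right)_{i=1}^N\in\mathcal C\qquad\text{for all }x\ne x'. \tag{4}
$$
Their gradients are then Lipschitz and their sum is strongly convex. Individual costs may be nonconvex. Define the *local hull*
$$\mathcal C_{\mathcal G}=\{q\in\mathbb R^N:\ \text{for each }v\text{ there is }q^v\in\mathcal C\text{ with }q^v_i=q_i\text{ whenever }v\to i\}.$$
It is compact and convex, and it contains $\mathcal C$.

**Theorem 7 (Distributed optimization).** Let $c^\star=\min\{\mathbf 1^\top q:q\in\mathcal C_{\mathcal G}\}$. For the class of costs with curvature in $\mathcal C$, in any dimension $n$,
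$$\text{(S)}\iff\text{(W)}\iff c^\star>0.$$

*Proof:* Suppose $c^\star>0$. The number $c^\star$ is the minimum of $\mathbf 1^\top q$ over $q\in\mathbb R^N$ and $q^1,\dots,q^N\in\mathcal C$, subject to $q_i^v=q_i$ for $v\to i$. Slater's condition holds because $\mathcal C$ has an interior point. Hence there are multipliers $\theta_{iv}$ with
$$\mathbf 1^\top q+\sum_{v\to i}\theta_{iv}(q_i^v-q_i)\ge c^\star$$
for all $q\in\mathbb R^N$ and $q^v\in\mathcal C$, where the sum runs over all pairs $v\to i$. Since $q$ is free,
$$\sum_{v:\,v\to i}\theta_{iv}=1\ \ \forall i,\qquad \sum_{v\to i}\theta_{iv}q_i^v\ge c^\star\ \ \forall q^1,\dots,q^N\in\mathcal C. \tag{5}$$

Take $s_i=\sum_{v:\,v\to i}\theta_{iv}\nabla f_i(x^v)$, so that $S_0=\sum_i\nabla f_i$. For each $v$, let $q^v$ be the vector in (4) for the pair $x+e^v,\ x'+e^v$. Then (5) shows that $S_e$ is $c^\star$-strongly monotone, and Theorem 6 gives (S).

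Suppose $c^\star\le0$. By convexity, some $w\in\mathcal C_{\mathcal G}$ has $\mathbf 1^\top w=0$. For $n=1$, the vector $u=1$ is then a hidden null direction of $\mathcal M=\mathcal C$, so (W) fails.

For $n>1$, fix $q\in\mathcal C$ and pad each scalar cost with $\tfrac12q_i(x_2^2+\dots+x_n^2)$. This preserves (4). The added coordinates of every answer are known linear functions of the input. A scheme with property (W) in dimension $n$ would therefore give one in dimension 1. ∎

**Corollary 8 (Strongly convex average).** Let $0<\mu<\ell$, and consider costs whose average is $\mu$-strongly convex.

1. For convex, $\ell$-smooth local costs, (S) and (W) hold if and only if some node is heard by more than $(1-\mu/\ell)N$ agents, itself included.
2. For possibly nonconvex local costs with curvature at most $\ell$, they hold if and only if $\mu/\ell+1/\gamma>1$.

*Proof:* In the first case, $\mathcal C=\{q\in[0,\ell]^N:\mathbf 1^\top q\ge N\mu\}$, so $c^\star\le0$ exactly when $0\in\mathcal C_{\mathcal G}$. If $v$ is heard by $N_v$ agents, this means $(N-N_v)\ell\ge N\mu$ for all $v$.

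In the second case, $\mathcal C=\{q\le\ell\mathbf 1:\mathbf 1^\top q\ge N\mu\}$. Write $q=\ell\mathbf 1-N(\ell-\mu)\pi$. Then $q\in\mathcal C_{\mathcal G}$ exactly when $\pi$ is feasible in (1). Hence $c^\star=N\ell-N(\ell-\mu)\gamma$. ∎

**Remark 9.** The assumption in [1] corresponds to the box $\mathcal C=[\mu,\ell]^N$, which equals its local hull on every graph. This explains why no condition on the topology is needed there. If the costs are convex, only their average is strongly convex, and $\ell\ge2\mu$, then contractivity requires a node that a majority of the agents hear directly.

## V. Contractivity in Nash seeking dynamics

Let $R_i$ select the $i$th block of an action profile. We first illustrate the obstruction on consensus-based pseudogradient play,
$$\dot x^i=-k\sum_{v\to i}(x^i-x^v)-R_i^\top F_i(x^i).$$
Take two players with costs $J_1=x_1^2/2+g$ and $J_2=x_2^2/2-g$, where $g=2x_1x_2\phi(x)$ and $\phi(x)=\cos(\epsilon\log(1+|x|^2))$. Uniformly in $x$,
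$$DF(x)=\begin{bmatrix}1&2\phi(x)\\-2\phi(x)&1\end{bmatrix}+O(\epsilon),$$
so this analytic game is strongly monotone for small $\epsilon>0$.

The dynamics evaluate the two rows at different estimates. The resulting determinant is $1+4\phi(x^1)\phi(x^2)+O(\epsilon)$, which vanishes somewhere. At such a state the Jacobian of the dynamics annihilates a vector $(u,u)\neq0$, for every gain $k$. The next theorem says exactly when some other scheme can avoid this.

**Theorem 10 (Strongly monotone games).** Let $0<\mu\le\ell$. For the class of games with a $\mu$-strongly monotone and $\ell$-Lipschitz pseudogradient, in any action dimension $n$,
$$\text{(S)}\iff\text{(W)}\iff \frac{\mu^2}{\ell^2}+\frac1\gamma>1.$$

*Proof:* Suppose the inequality holds. Set $\beta=\mu/\ell^2$ and $\rho^2=1-\mu^2/\ell^2$, so that $\gamma\rho^2<1$. The map $T=\mathrm{id}-\beta F$ is $\rho$-Lipschitz. Let $\omega$ be optimal in (1), and define
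$$\theta_{iv}=\frac{\omega_v}{\sum_{v':\,v'\to i}\omega_{v'}}\le\omega_v,\qquad s_i=R_i^\top\sum_{v:\,v\to i}\theta_{iv}F_i(x^v). \tag{6}$$
Then $S_0=F$. Up to an additive constant, $\beta S_e=\mathrm{id}-T_e$, where $(T_e)_i(x)=\sum_v\theta_{iv}T_i(x+e^v)$. By Jensen's inequality,
$$
|T_e(x)-T_e(x')|^2\le\sum_v\omega_v\sum_i|T_i(x+e^v)-T_i(x'+e^v)|^2\le\gamma\rho^2|x-x'|^2. \tag{7}
$$
Theorem 6 applies with $c_0=(1-\rho\sqrt\gamma)/\beta$ and gives (S).

Suppose instead that $\mu^2/\ell^2\le1-1/\gamma$. Padding each cost with decoupled quadratics of curvature $\mu$ reduces the claim to $n=1$, as in Theorem 7. The class is then $\mathcal F$ for
$$\mathcal M=\{M:\ M+M^\top\succeq2\mu I,\ \|M\|_2\le\ell\},$$
since every $F\in\mathcal F$ is the pseudogradient of $J_i=\int_0^{x_i}F_i(t,x_{-i})\,dt$. The set $\mathcal M$ has interior points because $\mu<\ell$.

Let $\pi$ be optimal in (1), and define the unit vector $u$ by $u_i=\sqrt{\pi_i/\gamma}$. Let $u^v$ be $u$ with the entries $i$ that hear $v$ set to zero. Then $|u^v|^2\ge1-1/\gamma\ge\mu^2/\ell^2$. So $m^v=\mu u^v/|u^v|^2$ satisfies $\langle m^v,u\rangle=\mu$ and $|m^v|\le\ell$.

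The vector $b^v=m^v-\mu u$ is orthogonal to $u$. Set
$$M^v=\mu I+b^vu^\top-u(b^v)^\top.$$
This matrix has symmetric part $\mu I$ and norm $(\mu^2+|b^v|^2)^{1/2}=|m^v|$, so $M^v\in\mathcal M$. Moreover, $M^vu=m^v$ vanishes at every $i$ that hears $v$. Thus (2) holds with $w=0$, and (W) fails by Theorem 4. ∎

For undirected graphs the criterion gives the following values.

| Graph | $\gamma$ | Contracting dynamics exist iff |
|---|---|---|
| Star or complete graph | $1$ | always |
| Complete graph minus a perfect matching | $N/(N-1)$ | $\ell/\mu<\sqrt N$ |
| Path on four nodes | $2$ | $\ell/\mu<\sqrt2$ |
| $\Delta$-regular, $\Delta<N-1$ | $N/(\Delta+1)$ | $\ell/\mu<\sqrt{N/(N-\Delta-1)}$ |

**Remark 11.** The star has synchronizability $\lambda_2/\lambda_N=1/N$ and supports every condition number. The second graph has synchronizability $1-2/N$ and does not. Every undirected graph of diameter at least three has $\gamma\ge2$. On such a graph, once $\ell/\mu\ge\sqrt2$, no correct augmented mapping within Definition 2 is strongly monotone for all games in the class, in any inner product. In this sense, the restricted monotonicity used in [5]–[7] cannot be upgraded.

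The dependence on the graph changes with the norm. Let $\|x\|_r=(\sum_i|x_i|^r)^{1/r}$.

**Theorem 12 (Non-Euclidean games).** Let $1\le r<\infty$ and $0<\rho<1$. For the class of games in which $\mathrm{id}-F$ is $\rho$-Lipschitz in $\|\cdot\|_r$,
$$\text{(S)}\iff\text{(W)}\iff\gamma\rho^r<1.$$

*Proof:* For sufficiency, use (6) and (7) with $\beta=1$ and exponent $r$.

For necessity, pad with quadratics of curvature 1 to reduce to $n=1$, where $\mathcal M=\{I-T:\|T\|_r\le\rho\}$. Let $u_i=(\pi_i/\gamma)^{1/r}$, and let $g$ have dual norm one and $g^\top u=1$. With $u^v$ defined as above, $T^v=(u-u^v)g^\top$ has norm at most $\gamma^{-1/r}\le\rho$, and $(I-T^v)u=u^v$. So $u/|u|$ is a hidden null direction. ∎

**Remark 13 (Gain matrices).** The restriction disappears as $r\to\infty$. The gain matrix condition of [1] is likewise independent of the graph. Suppose $J_i$ is $\mu_i$-strongly convex in $x_i$ and $F_i$ is $\ell_{ij}$-Lipschitz in $x_j$, for all $i,j$. Suppose the matrix with diagonal entries $-\mu_i$ and off-diagonal entries $\ell_{ij}$ is Hurwitz. Then pseudogradient play contracts, with a norm and rate determined by that matrix [1], [3]. Replacing each $F_i(x)$ by $F_i(x+e^i)$ leaves the matrix unchanged. Theorem 6 with $s_i=R_i^\top F_i(x^i)$ therefore gives (S) on every strongly connected digraph.

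## VI. Conclusion

We characterized the networks that support contracting dynamics for distributed optimization and for Nash seeking under partial information. For the classes considered, either gradient-based dynamics contract globally in one norm for the whole class, or every scheme fails Definition 1 on some problem.

The construction uses knowledge of the graph and a large gain. The obstruction concerns exact, deterministic, time-invariant schemes with finitely many calls. It remains open whether randomization, or access to averages of the gradients over regions, changes the thresholds.

## Appendix

This appendix proves Theorem 4. A scheme could try to defeat the example of Section V by making all agents evaluate at a common point, for instance by adaptive rounding. We perturb the nodes' states at widely separated scales, and show that an agent almost never evaluates at the scale of a node it does not hear. We then place the Jacobian $M^v$ at the scale of node $v$.

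### A. Elementary facts

Fix $M^0\in\operatorname{int}\mathcal M$ and let $F^0(x)=M^0x$. The space
$$X=\{F\in\mathcal F:\|F-F^0\|_\infty<\infty\}$$
is complete in the uniform metric. Call $F$ *interior* if $DF$ lies almost everywhere in a compact subset of $\operatorname{int}\mathcal M$. Convex combinations with $F^0$ show that interior problems are dense in $X$.

For $F\in\mathcal F$, averaging the Jacobian along segments gives $F(x)-F(x')=M(x-x')$ for some $M\in\mathcal M$ depending on $x,x'$. Thus $EF$ and each map $x\mapsto Ax+bF_i(x)$ are bi-Lipschitz, uniformly in $F$, and hence bijective. In particular, $x^\star(F)$ is continuous on $X$. We use three facts.

**(F1)** There is $B\ge1$ with the following property. Suppose $F_i(x)=F_i'(x)$, and a call by $i$ returns $p$ for $F$ and $p'$ for $F'$ on the same input. Then $|p'-x|\le B|p-x|$. Indeed, both distances are comparable to $|\xi-Ax-bF_i(x)|$.

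**(F2)** Let $p_a$ be the points of the run at $(z,F)$. The answers and vector fields at $(z,F)$ and $(z',F')$ differ by at most
$$C\Big(|z-z'|+\max_a|F_{i(a)}(p_a)-F'_{i(a)}(p_a)|\Big).$$
The constant is uniform while $z,z',F(0),F'(0)$ stay bounded. This follows by induction on $a$ from
$$|p_a'-p_a|\le C\big(|\xi_a'-\xi_a|+|F_{i(a)}(p_a)-F'_{i(a)}(p_a)|\big).$$
The proof also applies when different calls are answered by different members of $\mathcal F$. In particular, an answer is unchanged if the problem is altered without changing its value at the returned point.

**(F3)** Let $F,F'$ have Jacobians in a compact convex set $\mathcal M'\subset\operatorname{int}\mathcal M$. Suppose $|F(x)-F'(x)|\le\Lambda|x-o|$ on the annulus $\tau r\le|x-o|\le r$. Let $\chi$ equal 1 in the inner ball, 0 outside the outer ball, and $\log(r/|x-o|)/\log(1/\tau)$ on the annulus. The Jacobian of $\chi F'+(1-\chi)F$ is within $\Lambda/\log(1/\tau)$ of $\mathcal M'$. This map is therefore interior once $\tau$ is small in terms of $\Lambda$ and $\mathcal M'$. We say that it *glues $F'$ into $F$*.

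### B. Certificates

A *certificate* consists of a point $z_0\in\mathcal K^\perp$, numbers $R,h>0$ and $\kappa\in(0,1)$, and a seminorm $\|\cdot\|_*$ with kernel $\mathcal K$. It *certifies* $F$ if the reduced dynamics have a correct equilibrium within distance $R$ of $z_0$, and
$$\|z-z'+h(\Phi(z;F)-\Phi(z';F))\|_*\le\kappa\|z-z'\|_* \tag{8}$$
whenever $|\Pi z-z_0|\le2R$ and $|\Pi z'-z_0|\le2R$. By (F2) and compactness, the problems in $X$ with a given certificate form a closed set.

**Lemma 14.** There is a countable family of certificates such that every problem with a correct, robustly incrementally stable equilibrium is certified by one of them.

*Proof:* Let the reduced field $\varphi$ be $\Lambda$-Lipschitz near $z^\star$. Choose an integer $T\geq1$ with $C_0e^{-cT}\le1/4$. Choose an integer $k$ so that, with $h=T/k$, the products $\prod_{j=1}^k(I+hJ_j)$ and $\prod_{j=1}^ke^{hJ_j}$ differ by at most $1/8$ in norm whenever all $\|J_j\|_2\le\Lambda$.

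Let $\zeta_1,\dots,\zeta_k$ be points of differentiability of $\varphi$ within distance $r$ of $z^\star$, with Jacobians $J_j$. For small $r$, an input bounded by $\delta_0$ can hold a solution at each $\zeta_j$ for time $h$, and move it to $\zeta_{j+1}$ in time at most $4r/\delta_0$.

Consider a nearby solution with the same input. To first order, each hold multiplies the difference of the two solutions by $e^{hJ_j}$. By Grönwall's inequality, each move changes the difference by a relative amount at most $e^{4\Lambda r/\delta_0}-1$. For small $r$, Definition 1 therefore gives $\|\prod e^{hJ_j}\|_2\le3/8$. Hence $\|\prod(I+hJ_j)\|_2\le1/2$.

Set $\kappa=2^{-1/k}$ and
$$\|\nu\|_*=\sup\ \kappa^{-l}\,|(I+hJ_l)\cdots(I+hJ_1)\Pi\nu|.$$
The supremum is over $l\ge0$ and all sequences of Jacobians of $\varphi$ in the ball of radius $r$. It is finite, and each $I+hJ$ has induced norm at most $\kappa$. So $\mathrm{id}+h\varphi$ is $\kappa$-Lipschitz on that ball.

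The step $h$ is rational. After shrinking the ball and slightly increasing $\kappa$, we can choose $z_0$, $R$, $\kappa$ and the seminorm from fixed countable dense families. ∎

### C. Selection of scales

**Lemma 15.** Let $I$ be a compact interval and $\sigma\in(0,1)$. For each agent $i$, let $D_i(y,\delta)$ be the set of values of finitely many continuous nonnegative functions on $I\times[0,\eta_0]^N$. Assume:

1. $D_i$ does not depend on $\delta_v$ unless $v\to i$;
2. every element of $D_i$ is at most $C\max_{v\to i}\delta_v$;
3. $0\notin D_i$ for almost every $(y,\delta)$.

Then for each $\eta\in(0,\eta_0]$ there are $\delta\in[0,\eta]^N$ and radii $\eta\ge r_1>\dots>r_{N-1}>0$, with $r_{k+1}\le\sigma^3r_k$, such that
$$D_i(y,\delta)\subset\bigcup_{v:\,v\to i}\big(r_v/\sigma,\ \sigma r_{v-1}\big)\quad\text{for all }i, \tag{9}$$
except for $y$ in a set of measure at most $\eta|I|$. Here $r_0=\infty$ and $r_N=0$.

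*Proof:* If (9) fails, then some $D_i$ meets an interval $[\sigma r_k,r_k/\sigma]$ with $1\le k<N$, or an interval $[r_v,r_{v-1}]$ with $v\not\to i$. There are at most $2N^2$ such *bad events*.

Consider tuples
$$s_1>r_1>s_2>\dots>r_{N-1}>s_N$$
from the set of scales $\{\sigma^{3j}:j\in\mathbb N\}\cap(0,\eta]$. Given a tuple, draw $y\in I$ and $\delta_v\in[0,s_v]$ uniformly and independently. By Fubini's theorem, it suffices to find a tuple for which each bad event has probability at most $\eta'=\eta/(2N^2)$.

Suppose there is none. Color each tuple by a bad event of probability greater than $\eta'$. By the infinite Ramsey theorem, there is an infinite set of scales all of whose $(2N-1)$-tuples have the same color. Work in this set, and let $i$ be the agent named by the color. There are four cases.

- *The interval is $[\sigma r_k,r_k/\sigma]$.* The law of $D_i$ does not depend on $r_k$. Fix the other entries, leaving many scales between $s_k$ and $s_{k+1}$. Varying $r_k$ gives arbitrarily many disjoint intervals, each met by the same random set with probability greater than $\eta'$. This contradicts the bounded cardinality of $D_i$.
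- *The interval is $[r_v,r_{v-1}]$ with $1<v<N$.* By assumption 1, the law of $D_i$ does not depend on $(r_{v-1},s_v,r_v)$. Varying this triple between $s_{v-1}$ and $s_{v+1}$ gives the same contradiction.
- *The interval is $[r_1,\infty)$.* Here $1\not\to i$. Fix $s_1,r_1$ and take $s_2<r_1/C$. By assumption 2, the event has probability zero.
- *The interval is $[0,r_{N-1}]$.* Here $N\not\to i$. Fix the entries up to $s_{N-1}$, which fixes the law of $D_i$. As $r_{N-1}\to0$, the probability tends to zero by assumption 3.

Each case is impossible, so the required tuple exists. ∎

### D. Proof of Theorem 4

Suppose (W) holds. By Lemma 14 and Baire's theorem, one certificate certifies every problem in some open ball $U\subset X$. For $F\in U$, let $z(F)$ be the certified equilibrium. It is unique by (8). Moreover, (8) and (F2) give
$$(1-\kappa)\|z(F)-z(F')\|_*\le h\|\Phi(z(F');F)-\Phi(z(F');F')\|_*\le C\|F-F'\|_\infty. \tag{10}$$

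*Step 1: A base problem.* Among interior problems in $U$, choose $F$ to minimize the number of calls that return the point $x^\star(F)$ in the run at $(z(F),F)$. We refer to these calls as *central*, and write $x^\star=x^\star(F)$.

From now on, $C$ denotes constants that depend only on the scheme, the certificate, $U$, $F$, $\mathcal M$, $M^0$ and the data in (2). They do not depend on the parameters $\epsilon,\tau,\varrho,\eta$ below, or on the radii.

Fix a small $\epsilon>0$, and define
$$
\tilde M^v=(1-\epsilon)M^v+\epsilon M^0,\qquad x^\star_y=x^\star+yu,\qquad
L^{v,y}(x)=F(x^\star)+yw+\tilde M^v(x-x^\star_y).
$$
For fixed $y$, these affine problems are interior and agree at $x^\star_y$. That point is their solution, because $Ew=0$. By (2),
$$\partial_yL_i^{v,y}(x)=\epsilon\,(w-M^0u)_i\qquad\text{whenever }v\to i. \tag{11}$$

*Step 2: A curve of equilibria.* Let $\mathcal M'\subset\operatorname{int}\mathcal M$ be a compact convex set that contains the Jacobians of $F$ and all $\tilde M^v$. Every gluing below satisfies (F3) with this set and with $\Lambda\le C$, so one value of $\tau$ serves for all of them.

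For small $\varrho>0$ and $|y|\le\tau\varrho/2$, define $F^y$ by gluing $L^{1,y}$ into $F$ across $\tau\varrho\le|x-x^\star|\le\varrho$. Then $F^y$ is interior and has solution $x^\star_y$. Also,
$$\|F^y-F\|_\infty\le C\varrho,\qquad \|F^y-F^{y'}\|_\infty\le C|y-y'|.$$
For small $\varrho$ we have $F^y\in U$. By (10), the curve $z(y):=z(F^y)$ is $C$-Lipschitz. Since $H(z(y))=x^\star+yu$,
$$\|\partial_yz(y)\|_*\ge1/C\quad\text{for almost every }y. \tag{12}$$

By (F2), after decreasing $\varrho$, every noncentral call in the run at $(z(y),F^y)$ returns a point farther than $2\varrho$ from $x^\star$. The minimality in Step 1 then implies that *every central call in this run returns exactly $x^\star_y$*.

*Step 3: Spliced states.* Set $\eta_0=\tau\varrho/4$ and fix an interval $I=[y_1,y_2]\subset(-\eta_0,\eta_0)$. For $\delta\in[0,\eta_0]^N$, define
$$\hat z(y)=\big(z_1(y+\delta_1),\dots,z_N(y+\delta_N)\big).$$

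A *labeling* assigns to each central call $a$ a node $v(a)$ heard by its owner. The corresponding *virtual run* at $\hat z(y)$ answers each noncentral call with $F$, and each central call $a$ with $L^{v(a),y}$. Let $D_i(y,\delta)$ be the set of distances $|p_a-x^\star_y|$, over all labelings and all central calls owned by $i$. We check the three assumptions of Lemma 15.

The first follows from the locality requirement in Definition 2, because the answering problems do not depend on $\delta$.

For the second, take $\delta=0$. At the points of the run at $(z(y),F^y)$, the answering problems agree with $F^y$, by Step 2. So every virtual run coincides with that run, and all the distances vanish. The required bound now follows from (F2) and the first assumption.

For the third, hold $t=y\mathbf 1+\delta$ fixed, which fixes the state. By (11) and (F2), each virtual point $p_a$ is then $C\epsilon$-Lipschitz in $y$. The point $x^\star_y$ moves at unit speed. If $C\epsilon<1$, the equation $p_a=x^\star_y$ has at most one solution $y$ for each $t$. Fubini's theorem gives the claim.

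Apply Lemma 15 with $\sigma=\tau/B$ and a small $\eta$. This fixes $\delta$ and $r_1,\dots,r_{N-1}$. Call $y\in I$ *good* if (9) holds.

*Step 4: The resisting problems.* Starting from $F^y$, glue in $L^{k+1,y}$ across $\tau r_k\le|x-x^\star_y|\le r_k$, successively for $k=1,\dots,N-1$. The annuli are disjoint from each other and from the annulus of Step 2, so the resulting map $G^y$ is interior. It equals $F$ where $|x-x^\star|>\varrho$, and it equals $L^{v,y}$ on the open shell
$$
\mathcal S_v(y)=
\begin{cases}
\{x: r_1<|x-x^\star_y|<\tau\varrho/2\},&v=1,\\
\{x: r_v<|x-x^\star_y|<\tau r_{v-1}\},&2\le v\le N.
\end{cases}
$$
The difference $G^y-F^y$ is a fixed $C$-Lipschitz function of $x-x^\star_y$, supported in the ball of radius $r_1$. Therefore
$$\|G^y-F^y\|_\infty\le C\eta,\qquad\|G^y-G^{y'}\|_\infty\le C|y-y'|, \tag{13}$$
and $G^y\in U$ for small $\eta$.

Consider the true run at $(\hat z(y),G^y)$. By (F2), its points are within $C\eta$ of those of the run at $(z(y),F^y)$. For small $\eta$, its noncentral points therefore satisfy $|p_a-x^\star|>\varrho$, and its central points satisfy $|p_a-x^\star_y|<\tau\varrho/2$.

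We claim that, for good $y$, each central point $p_a$ lies in a shell $\mathcal S_v(y)$ with $v\to i(a)$. We prove this by induction on $a$, together with the statement that the true answers so far agree with some virtual run.

For a noncentral call, $G^y=F$ at the true point, so the true and virtual answers agree. Now let $a$ be central, with owner $i$. Answering the same input with $L^{i,y}$ gives a point whose distance from $x^\star_y$ belongs to $D_i$. By (9), that distance lies in $(Br_v/\tau,\ \tau r_{v-1}/B)$ for some $v\to i$. The maps $G^y$ and $L^{i,y}$ agree at $x^\star_y$, so (F1), applied in both directions, places the true point in $\mathcal S_v(y)$. There $G^y=L^{v,y}$, so the true answer is the virtual answer with label $v$. This proves the claim.

Fix a good $y$. For $y'$ close enough to $y$, each central point of this run lies in the corresponding shell $\mathcal S_v(y')$ as well. At the noncentral points, $G^{y'}=G^y$. Thus (11) and (F2) give
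$$|\Phi(\hat z(y);G^{y'})-\Phi(\hat z(y);G^y)|\le C\epsilon|y'-y|. \tag{14}$$

*Step 5: Averaging.* Let $\psi(y)=\Phi(\hat z(y);G^y)$. By (13) and (F2), $\psi$ is $C$-Lipschitz. Since $\Pi\Phi(z(y);F^y)=0$, we also have $\|\psi(y)\|_*\le C\eta$.

For small $\eta$, inequality (8) applies to the problem $G^{y'}$ at the states $\hat z(y')$ and $\hat z(y)$. Combine it with (14), divide by $|y'-y|$, and let $y'\to y$. For almost every good $y$,
$$\|\partial_y\hat z+h\,\partial_y\psi\|_*\le\kappa\|\partial_y\hat z\|_*+C\epsilon.$$
The rest of $I$ has measure at most $\eta|I|$, and there the left-hand side is at most $C$ almost everywhere. Integrating, and using the bound on $\psi$ at the endpoints, we get
$$\|\hat z(y_2)-\hat z(y_1)\|_*\le\int_I\big(\kappa\|\partial_y\hat z\|_*+C\epsilon\big)\,dy+C\eta(1+|I|).$$

Let $\eta\to0$. Then $\hat z\to z$ uniformly, and $\partial_y\hat z\to\partial_yz$ in $L^1(I)$ by continuity of translations. Hence
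$$\|z(y_2)-z(y_1)\|_*\le\int_{y_1}^{y_2}\big(\kappa\|\partial_yz\|_*+C\epsilon\big)\,dy.$$
The curve $z$ does not depend on $I$, and $I$ was arbitrary. Lebesgue's differentiation theorem gives $(1-\kappa)\|\partial_yz\|_*\le C\epsilon$ almost everywhere on $(-\eta_0,\eta_0)$. The constants do not depend on $\epsilon$, so this contradicts (12) when $\epsilon$ is small. ∎

## References

[1] A. Gokhale, A. Davydov, and F. Bullo, "Contractivity of distributed optimization and Nash seeking dynamics," arXiv:2309.05873, 2023.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, 1998.

[3] F. Bullo, *Contraction Theory for Dynamical Systems*, 2023.

[4] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Automatic Control*, 2019.

[5] T. Tatarenko, W. Shi, and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," arXiv:1809.07383.

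[6] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," arXiv:1808.04465.

[7] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981.

[8] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optimization*, 2015.

[9] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196.

[10] P. Cisneros-Velarde, S. Jafarpour, and F. Bullo, "Distributed and time-varying primal-dual dynamics via contraction analysis," arXiv:2003.12665.

[11] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, "Time-varying convex optimization: A contraction and equilibrium tracking approach," arXiv:2305.15595.

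[12] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, 2003.

[13] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.

[16] M. Naor and L. Stockmeyer, "What can be computed locally?" *SIAM J. Computing*, 1995.

[17] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," *STOC*, 2019.

[18] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae*, 1960.

[19] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Automatic Control*, 2002.

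[20] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, 2020.

[21] E. R. Scheinerman and D. H. Ullman, *Fractional Graph Theory*, Wiley, 1997.
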